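# Maximum likelihood community detection in almost every multi-layer bipartite network

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased spectral co-clustering finds communities in sparse multi-layer bipartite networks whose edges are drawn independently from a block model. Deleting a vanishing fraction of the edges can erase all the information it uses. We show that a generative model is not needed. Consider networks with $n_r$ row nodes, $n_c$ column nodes, $L$ layers and $m$ edges, and let $N=n_r+n_c+L$. Suppose that $m$ exceeds $N+\sqrt{n_rn_cL}$ by a polylogarithmic factor. We give a polynomial-time algorithm that maximizes the degree-corrected likelihood to any fixed accuracy per edge, and certifies the result, on all but a $(\log N)^{-\Omega(m)}$ fraction of the networks with any prescribed degrees. Under the randomized exponential time hypothesis, this fraction is optimal up to the constant in the exponent. Moreover, whenever $m/N\to\infty$, certified likelihood maximization is equivalent to refuting random 3-XOR formulas with the same number of constraints, up to a factor of two in the dimensions. The algorithm also recovers block model communities from dependent and adversarially edited edges, with no condition on degree ratios or on the ranks of the connectivity matrices.

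## 1. Introduction

A multi-layer bipartite network records several kinds of relations between two types of nodes, such as customers and products over successive periods. Community detection seeks partitions of both node sets that explain all layers at once. The problem is hardest, and multiple layers matter most, when each layer is too sparse to be analyzed alone.

Most theory assumes a block model with independent edges. Han et al. (2015) and Paul and Chen (2020) proved consistency of spectral and related estimators for undirected layers. Lei et al. (2020) studied a least squares estimator defined by a combinatorial search. Lei and Lin (2023) introduced the debiased sum of squared adjacency matrices, which lowers the required edge density by a factor of about $\sqrt L$. Lei et al. (2024) gave low-degree evidence that efficient algorithms cannot gain more. Su et al. (2024) treated directed layers, and Välimaa and Leskelä (2025) treated sparse tensor block models. Shi et al. (2026) allowed dependence of a parametric form. Our starting point is Qing (2024), who proposed the multi-layer degree-corrected stochastic co-block model (multi-layer DC-ScBM) and the debiased method NcDSoS, aimed at networks with about $\sqrt{n_rn_cL\log N}$ edges or more.

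A debiased sum of squares sees only pairs of edges that share a node and a layer. In sparse layers almost no edge belongs to such a pair, so a very small departure from the model can remove the entire signal (Remark 2). The likelihood is stable under such changes and is meaningful for any network, but it is NP-hard to maximize. We therefore ask how many networks can be fitted in polynomial time, and how sparse they can be. Our contributions are the following.

- We give a polynomial-time algorithm that nearly maximizes the likelihood, with a certificate, on all but a $(\log N)^{-\Omega(m)}$ fraction of the networks with any given degrees. It needs $N+\sqrt{n_rn_cL}$ edges, up to logarithms (Theorem 1).
- We show that the algorithm tolerates dependent edges and adversarial edits, and that it recovers block model communities under both (Theorem 2 and Corollary 1).
- We prove that the size of the exceptional set is optimal under the randomized exponential time hypothesis (Theorem 3).
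- We prove that certified fitting and refutation of random 3-XOR formulas need the same number of edges and clauses, whatever that number is (Theorem 4).

The closest earlier results concern constraint satisfaction. The sparse regularity method of Coja-Oghlan et al. (2010) handles an $n\times n\times n$ array by flattening it, which requires order $n^2$ nonzero entries. d'Orsi and Trevisan (2023) obtained an approximation scheme with $O(n^{3/2})$ constraints, without logarithmic factors, when the signs are adversarial and the positions are uniformly random. Here the positions themselves are arbitrary outside a superexponentially small set, and so are the degrees and the three dimensions. Kothari and Livni (2018) reduced agnostic learning from independent samples to a weaker form of refutation. Their reduction turns $m$ samples into $O(m^3)$, which would exceed the size of our array. Ours preserves $m$ and does not require independent samples.

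We also borrow several ideas. Steering a sequence by estimated acceptance probabilities comes from computational concentration of measure (Etesami et al., 2020). Hiding a sample among uniform ones is related to the coupling of Haghtalab et al. (2021). Dense models and their low-rank approximation follow Reingold et al. (2008) and Frieze and Kannan (1999).

Section 2 presents the model and its likelihood, and Section 3 the algorithm. Section 4 gives the guarantees, and Section 5 shows that they are optimal. Section 6 concludes. All proofs are in Appendix A.

*Notation.* Let $[n]=\{1,\dots,n\}$ and $V=[n_r]\times[n_c]\times[L]$, and let $X'$ denote a transpose. We write $\mathbf 1_v$ for the array with a single one at $v$, $\|T\|_1$ for the sum of absolute entries, and $\langle T,f\rangle=\sum_vT(v)f(v)$. The cut norm is
$$\|T\|_\square=\max_{x,y,w}\sum_{i,j,l}T(i,j,l)\,x_iy_jw_l,$$
where all entries of $x,y,w$ lie in $[-1,1]$. The maximum is attained at sign vectors. The marginals of a probability array $\pi$ are $\pi_1,\pi_2,\pi_3$.

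The numbers of communities and the accuracy $\varepsilon\in(0,1/2)$ are fixed as $N\to\infty$. "With overwhelming probability" (w.o.p.) means with probability $1-e^{-\Omega(N)}$, uniformly over inputs. Polynomial time means polynomial in $N+m$. Inverse polynomial precision suffices for all real computations.

## 2. The multi-layer degree-corrected stochastic co-block model and its likelihood

A network is an array $A:V\to\{0,1,2,\dots\}$ with layers $A_1,\dots,A_L$. It has $|A|=\|A\|_1$ edges, and we put $\pi_A=A/|A|$. Membership matrices $Z_r\in\{0,1\}^{n_r\times K_r}$ and $Z_c\in\{0,1\}^{n_c\times K_c}$ have a single one in each row. *Soft* memberships have nonnegative rows that sum to one. Let $K=K_rK_c$.

**Definition 1** (Multi-layer DC-ScBM; Qing, 2024). The entries of $A$ are independent Bernoulli variables with means $\Omega_l=\Theta_rZ_rB_lZ_c'\Theta_c$. Here $B_l\in[0,1]^{K_r\times K_c}$, and $\Theta_r,\Theta_c$ are diagonal with diagonal entries in $(0,1]$.

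For an array $T$, let $T[Z_r,Z_c]$ be the $K_r\times K_c\times L$ array with layers $Z_r'T_lZ_c$. For a probability array $\pi$, put $q=\pi[Z_r,Z_c]$ and
$$\ell_\pi(Z_r,Z_c)=\sum_{k,k',l}q(k,k',l)\log\frac{q(k,k',l)}{q_1(k)\,q_2(k')\,q_3(l)}.\tag{1}$$
Let $\mathrm{OPT}(\pi)$ be its maximum over memberships. We abbreviate $\ell_A=\ell_{\pi_A}$ and $\mathrm{OPT}(A)=\mathrm{OPT}(\pi_A)$.

Up to a term that does not depend on the memberships, $|A|\ell_A$ is the Poisson log-likelihood of the model, maximized over nonnegative $\Theta_r,\Theta_c$ and $B_l$ (Karrer and Newman, 2011). It is also a multi-layer form of the objective of Dhillon et al. (2003).

Let $\mathsf h$ be the binary entropy, and define
$$\omega(x)=x\log K+3\,\mathsf h\big(\min\{x,1\}/2\big).$$
This function is nondecreasing and subadditive, and $\omega(x)=O(x\log(1/x))$ as $x\to0$.

**Lemma 1.** The following hold for soft memberships.

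(a) The function $\ell_\pi$ is convex in $Z_r$ and convex in $Z_c$. Soft memberships can be rounded to memberships in polynomial time without decreasing it.

(b) If $\|\pi[Z_r,Z_c]-\bar\pi[\bar Z_r,\bar Z_c]\|_1\le x$, then $|\ell_\pi(Z_r,Z_c)-\ell_{\bar\pi}(\bar Z_r,\bar Z_c)|\le\omega(x)$.

(c) For every array $T$, we have $\|T[Z_r,Z_c]\|_1\le K\|T\|_\square$.

A *degree sequence* specifies the total number of edges at each row node, each column node and each layer. We measure fractions of the networks with a given degree sequence by the configuration model. For each of the three coordinates, list every index as often as its degree. Then shuffle the three lists independently and read off $m$ triples. This is also the law of $m$ independent uniform edges conditioned on their degrees.

**Definition 2.** An algorithm *$\varepsilon$-solves* $A$ if, with probability at least $0.9$, it returns memberships with $\ell_A(\hat Z_r,\hat Z_c)\ge\mathrm{OPT}(A)-\varepsilon$. A *certifier* returns memberships and a number $U$ such that, on every input, $U\ge\mathrm{OPT}(A)$ w.o.p. It *$\varepsilon$-certifies* $A$ if $U\le\ell_A(\hat Z_r,\hat Z_c)+\varepsilon$ with probability at least $0.99$.

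These probabilities refer only to the algorithm's own randomness.

## 3. Algorithm

Our plan is to replace the sparse array $\pi_A$ by a dense array with nearly the same cuts, and then to apply a spectral method to the dense array. The replacement uses a test that recognizes pure noise.

A *clause* on a grid $[n_1]\times[n_2]\times[n_3]$ is an array $\pm\mathbf 1_{(i,j,l)}$. It represents the parity constraint $x_iy_jw_l=\pm1$. A *formula* is a list of clauses. Put $n=n_1+n_2+n_3$.

**Definition 3.** An *$(M,\gamma)$-refuter* is an algorithm on formulas of length $M$ with two properties. It accepts a uniformly random formula with probability at least $1/2$. It accepts any fixed formula whose sum has cut norm above $\gamma M$ with probability at most $e^{-\Omega(n)}$.

This is strong refutation of random 3-XOR. The next lemma adapts a standard construction to unequal sides (Coja-Oghlan et al., 2007; Barak and Moitra, 2016), using the degree normalization of Hsieh et al. (2023).

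**Lemma 2.** There is an absolute constant $C$ such that a polynomial-time $(M,\gamma)$-refuter exists whenever $1/n\le\gamma\le1$ and
$$M\ge C\gamma^{-8}\big(n\log n+\sqrt{n_1n_2n_3\log n}\big).$$

**Degree correction.** Let $W=[2n_r]\times[2n_c]\times[2L]$. Choose a map $[2n_r]\to[n_r]$, depending only on the degrees, under which row $i$ has at least $\lfloor n_r\pi_{A,1}(i)\rfloor+1$ preimages. Do the same for columns and layers. This gives a map $\psi:W\to V$.

Let $\nu$ be the image of the uniform law on $W$. It is a positive product law, and
$$\nu_t\ge\pi_{A,t}/2\qquad(t=1,2,3).\tag{2}$$
For an array $T$ on $W$, let $\psi(T)$ be the array obtained by summing over preimages. Then $\|\psi(T)\|_\square\le\|T\|_\square$.

**The exchange step.** Fix an $(M,\gamma)$-refuter on $W$, a number $\delta\in(0,1)$ and an integer $b\ge2$ such that
$$b\gamma\le\delta,\qquad(24b/\delta)^2N\le M\le|A|.\tag{3}$$
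For a formula $\mathcal F$ of length at most $M$, let $\Phi(\mathcal F)$ be the probability of acceptance when $\mathcal F$ is completed to length $M$ by uniform clauses. Given $\mathcal F$ and an edge $e\in V$, the step $\mathrm{Exchange}(\mathcal F,e)$ does the following.

1. Set $Y_0=+\mathbf 1_u$, with $u$ uniform in $\psi^{-1}(e)$. Draw independent uniform clauses $Y_1,\dots,Y_b$.
2. For each $k\in\{0,\dots,b\}$, form $\mathcal F^{(k)}$ by appending the clauses $(Y_j)_{j\ne k}$ to $\mathcal F$ in a fresh random order. Estimate $\Phi(\mathcal F^{(k)})$ from $64M^2$ independent simulations.
3. Let $k^*$ maximize the estimate, breaking ties uniformly at random. Return $\mathcal F^{(k^*)}$.

If $k^*=0$, the edge is *refused*. Otherwise it has displaced the random clause $Y_{k^*}$. Define
$$p(\mathcal F,e)=\mathbb P(k^*=0),\qquad Q(\mathcal F,e)=\mathbb E\big[\psi(Y_{k^*})\,\mathbb 1\{k^*\ne0\}\big].$$

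**A pass.** Put $s=\lfloor M/b\rfloor$, and draw edges $e_1,\dots,e_s$ from $A$ without replacement. Starting from the empty formula $\mathcal F_0$, set $\mathcal F_t=\mathrm{Exchange}(\mathcal F_{t-1},e_t)$. Complete $\mathcal F_s$ by uniform clauses and run the refuter. The pass is *accepted* if the refuter accepts. Let $R$ be the number of refused edges, and put
$$P=\frac1s\sum_{t=1}^sQ(\mathcal F_{t-1},e_t).$$

An accepted formula has small cut norm, and so does the sum of all the random clauses. The observed edges must therefore have nearly the same cuts as the clauses they displaced. Those clauses have a dense distribution that we can resample at will. The next lemma makes this precise.

**Lemma 3.** Under (3), the following hold for every network $A$.

(a) We have $|P|\le b\nu$ entrywise, and $\langle\nu,p(\mathcal F,\cdot)\rangle\le2/b$ for every $\mathcal F$.

(b) A pass is accepted with probability at least $1/4$.

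(c) W.o.p., either the pass is not accepted or $\|\pi_A-P\|_\square\le R/s+3\delta$.

For a dense array, the leading eigenvectors of two sums of squared layers give a short list of candidates.

**Lemma 4.** Let $|P|\le b\nu$, and let $\delta$ be fixed. In time $e^{O(b^2\log b)}\mathrm{poly}(N)$ one can compute a list of pairs of soft memberships with the following property. For every $(Z_r,Z_c)$, some listed pair satisfies $\|P[Z_r,Z_c]-P[\bar Z_r,\bar Z_c]\|_1\le\delta$.

> **Algorithm 1. Co-clustering by exchange and refutation (CoER)**
>
> **Require:** A network $A$, the numbers $K_r,K_c$, and $\delta$, $b$ and a refuter as above.
>
> **Ensure:** Memberships $\hat Z_r,\hat Z_c$ and a bound $U$.
>
> 1. Run $N$ independent passes and keep the accepted pass with the smallest $R$. If $|A|<M$ or no pass is accepted, return any memberships and $U=\log K$.
> 2. Estimate the array $P$ of that pass to $\ell_1$ error $\delta$ by rerunning its exchange steps. Clip the estimate to $[-b\nu,b\nu]$ and call it $\hat P$.
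> 3. Apply Lemma 4 to $\hat P$. Take the listed pair with the largest $\ell_A$, and round it to $(\hat Z_r,\hat Z_c)$ by Lemma 1(a).
> 4. Return these memberships and $U=\ell_A(\hat Z_r,\hat Z_c)+\omega\big(2K(R/s+5\delta)\big)$.

## 4. Theoretical properties

The quality of the output depends only on the number of refusals. Let $\bar p_t$ be the average of $p(\mathcal F_{t-1},e)$ over the edges of $A$ not drawn before step $t$. Call a pass *$x$-calm* if $\bar p_t\le x$ for all $t\le s$.

**Lemma 5.** Assume (3).

(a) CoER is a certifier.

(b) If a pass on $A$ is $x$-calm w.o.p., then w.o.p. $U-\ell_A(\hat Z_r,\hat Z_c)\le\omega(2K(x+6\delta))$.

(c) Fix a degree sequence with $m\ge M$ edges. On all but a fraction
$$e^{8m}\Big(\frac{2e}{\delta b}\Big)^{\delta m/2}$$
of its networks, a pass is $\delta$-calm with probability at least $1-e^{-m}$.

For the rest of this section, define $\delta$ by $\omega(14K\delta)=\varepsilon$, and set
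$$m_*=\big\lceil N\log^2N+\sqrt{n_rn_cL}\,\log N\big\rceil,\qquad M=m_*,\qquad b=\lceil(\log N)^{1/20}\rceil,\qquad\gamma=\delta/b.$$
We use the refuter of Lemma 2. Our main result assumes nothing about how the network was generated.

**Theorem 1.** There is a constant $c>0$, depending only on $K$, such that the following holds for all large $N$. CoER is a polynomial-time certifier. For every degree sequence with $m\ge m_*$ edges, it $\varepsilon$-certifies all but a fraction
$$(\log N)^{-c\varepsilon m/\log(1/\varepsilon)}$$
of the networks with those degrees.

The size of the exceptional set is essential. A uniformly random network has $\mathrm{OPT}(A)\ge\varepsilon$ with probability only $e^{-\Omega(m)}$. An ordinary average-case guarantee could therefore miss every network that has communities. The exceptional fraction in Theorem 1 is smaller than $e^{-\kappa m}$ for every constant $\kappa$. It stays negligible under every law whose density with respect to the configuration model is $e^{O(m)}$.

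With a smaller $c$, the bound also holds for the uniform law on binary networks with $m$ edges. Indeed, $m$ uniform edges are distinct with probability at least $m!/m^m\ge e^{-m}$.

At the cost of one more logarithm, we can allow stronger dependence and an adversary. Let $G$ be a random network and let $\bar m$ be a deterministic scale.

**Assumption 1.** There are a constant $\kappa\ge1$ and a product law $\mu$ on $V$ such that, for every $f:V\to[0,\infty)$,
$$\log\mathbb E\,e^{\langle G,f\rangle}\le\kappa\bar m\,\langle\mu,e^{\kappa f}\rangle.$$

**Remark 1.** Let $\Omega$ be as in Definition 1, with $\bar m=\|\Omega\|_1$ and $\pi=\Omega/\bar m$. Suppose that each community carries at least a constant share $\alpha$ of the expected edges. If $i$ and $j$ lie in the communities $\mathcal C$ and $\mathcal C'$, then
$$\pi(i,j,l)=\frac{\pi_1(i)}{\pi_1(\mathcal C)}\frac{\pi_2(j)}{\pi_2(\mathcal C')}\,\pi(\mathcal C,\mathcal C',l)\le\alpha^{-2}\pi_1(i)\pi_2(j)\pi_3(l).$$

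Now let $G$ be binary with mean $\Omega$. Suppose that $V$ splits into a bounded number $D$ of classes, each consisting of independent entries. Hölder's inequality gives $\log\mathbb Ee^{\langle G,f\rangle}\le\langle\Omega,e^{Df}\rangle$. So Assumption 1 holds with $\kappa=\max\{D,\alpha^{-2}\}$. Bernstein's inequality in each class, with a union bound over sign vectors, also gives $\|G-\Omega\|_\square=O(\sqrt{\bar mN}+N)$ w.o.p.

This covers the multi-layer DC-ScBM, reciprocated edges, and independent node pairs whose edges have bounded-range dependence across layers. Assumption 1 also survives arbitrary deletions and any change of law with density $e^{O(\bar m)}$.

**Theorem 2.** Let Assumption 1 hold with $\bar m\ge m_*\log N$. W.o.p., $G$ has the following property. For every $\eta\ge0$ and every network $A$ with $|A|\ge\bar m/2$ and $\|(A-G)_+\|_1\le\eta\bar m$, CoER run on $A$ satisfies, w.o.p.,
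$$\mathrm{OPT}(A)\le U\le\ell_A(\hat Z_r,\hat Z_c)+\varepsilon+\omega(8K\eta).$$

The algorithm does not need to know $\kappa$, $\mu$ or $\eta$.

We now turn to recovery. Let $\Omega$ be as in Definition 1, with positive expected node degrees, and let $\pi=\Omega/\|\Omega\|_1$. The conditional law $\pi(\cdot,\cdot\mid i)$ depends only on the community $z_i$ of row $i$. Let $\Delta_r$ be the least total variation distance between these laws for distinct communities. It is positive exactly when no two rows of $[B_1,\dots,B_L]$ are proportional. For estimated labels $\hat z$, define the degree-weighted error
$$\mathrm{err}_r=\min_{g:[K_r]\to[K_r]}\ \sum_i\pi_1(i)\,\mathbb 1\{g(\hat z_i)\ne z_i\}.$$
If this error is below the weight of the lightest community, the minimizing $g$ is a permutation. Define $\Delta_c$ and $\mathrm{err}_c$ in the same way.

**Corollary 1.** Let Assumption 1 hold with $\bar m=\|\Omega\|_1\ge m_*\log N$, and let $A$ be chosen after seeing $G$. Let $\eta\le1/2$. W.o.p., if $\|G-\Omega\|_\square+\|A-G\|_1\le\eta\bar m$, then
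$$\mathrm{err}_r\le\frac{2\varepsilon+6\,\omega(8K\eta)}{\Delta_r^2},\qquad\mathrm{err}_c\le\frac{2\varepsilon+6\,\omega(8K\eta)}{\Delta_c^2}.$$

**Remark 2.** Debiased spectral co-clustering has no such guarantee. Take $n_r=n_c=L=n$, with independent edges whose probabilities are of order $n^{-5/4}$. Delete every edge that shares a node with another edge of its layer. The expected fraction deleted is $O(n^{-1/4})$. Every layer is now a matching, so $\sum_lA_lA_l'$ and $\sum_lA_l'A_l$ are diagonal. Both debiased matrices used by NcDSoS are exactly zero. Corollary 1 still applies, with $\eta\to0$ in probability.

## 5. Optimality

We first consider the exceptional set. The randomized exponential time hypothesis states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{c_0v})$.

**Theorem 3.** Assume this hypothesis. Let $K_r=K_c=2$ and $n_r=n_c=L=n$. Let $m=m(n)\le n^3$ be computable in polynomial time, with $m/n\to\infty$. There are constants $\varepsilon_0,C>0$ such that, for each $\varepsilon\le\varepsilon_0$, no polynomial-time algorithm has the following property for all large $n$: for every degree sequence with $m$ edges, it $\varepsilon$-solves all but a $(\log N)^{-C\varepsilon m}$ fraction of the networks.

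For $m\ge m_*$, the best achievable exceptional fraction is therefore $(\log N)^{-\Theta(m)}$. Theorems 1 and 3 also match in their dependence on $\varepsilon$, up to a factor $O(\log(1/\varepsilon))$ in the exponent.

The next theorem concerns sparsity and uses no complexity assumption.

**Theorem 4.** Suppose that $m/N\to\infty$.

(a) Suppose that a polynomial-time $(m,\gamma)$-refuter on $W$ exists for every constant $\gamma>0$. Fix any $\varepsilon,\kappa,K_r,K_c$. Then there is a polynomial-time certifier on $V$ that, for every degree sequence with $m$ edges, $\varepsilon$-certifies all but an $e^{-\kappa m}$ fraction of the networks.

(b) Conversely, let $K_r=K_c=2$. Suppose that for every $\varepsilon$, some polynomial-time certifier on $W$ $\varepsilon$-certifies at least two thirds of the networks formed by $m$ independent uniform edges. Then a polynomial-time $(m,\gamma)$-refuter on $V$ exists for every constant $\gamma>0$.

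Thus an algorithm that only certifies the absence of communities in typical pure noise can be converted into one that finds communities in almost every network. For random 3-XOR on $n$ variables, no polynomial-time refuter is known with $n^{3/2-\Omega(1)}$ clauses, and constant-degree sum-of-squares fails there (Schoenebeck, 2008). For equal dimensions, a polynomial improvement of $m_*$ would cross this barrier in its three-sided form. Conversely, any better refuter immediately improves CoER.

## 6. Conclusion

Above $N+\sqrt{n_rn_cL}$ edges, up to logarithms, the multi-layer DC-ScBM can be fitted in polynomial time whether or not it generated the data. The exceptional networks form a $(\log N)^{-\Theta(m)}$ fraction under a standard complexity hypothesis, and the sparsity limit for certified fitting is that of random parity refutation.

CoER is a theoretical algorithm. Its polynomial has high degree, its guarantees need very large $N$, and we report no experiments. A practical method with the same guarantees is the main open problem. It would also be useful to allow growing numbers of communities and to remove the extra logarithm in Theorem 2.

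## Appendix A. Proofs

We use one concentration bound repeatedly. Let $X_1,\dots,X_k$ be martingale differences taking values in arrays on $V$, with $\|X_t\|_1\le2$. Azuma's inequality and a union bound over the $2^N$ choices of signs give
$$\mathbb P\Big(\Big\|\sum_tX_t\Big\|_\square>4\sqrt{kN}\Big)\le2^Ne^{-2N}\le e^{-N}.\tag{4}$$
By Hoeffding (1963), the same bound holds for $X_t=\mathbf 1_{e_t}-\pi_A$ when the $e_t$ are drawn from $A$ without replacement.

### A.1. Proof of Lemma 1

(a) Fix $Z_c$. Then $q$ and $q_1$ are linear in $Z_r$, while $q_2$ and $q_3$ do not depend on it. Joint convexity of relative entropy gives convexity in $Z_r$, and the case of $Z_c$ is symmetric. Replacing one row at a time by its best standard basis vector therefore never decreases $\ell_\pi$.

(b) If $(X,Y,\Lambda)$ has law $q$, then (1) equals
$$\mathsf H(X)+\mathsf H(Y)-\mathsf H(X,Y\mid\Lambda),\tag{5}$$
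where $\mathsf H$ denotes entropy. In particular, $\ell_\pi\le\log K$.

Let $t\le x/2$ be the total variation distance between the two laws. They are mixtures with a common component of weight $1-t$. Consider any one entropy in (5), of a variable with $k$ values, and let $H_0$ be its value under the common component. Conditioning on the mixture indicator shows that, under either law, this entropy lies in
$$\big[(1-t)H_0,\ (1-t)H_0+t\log k+\mathsf h(t)\big].$$
The three differences sum to at most $2t\log K+3\mathsf h(t)\le\omega(x)$.

(c) For each of the $K$ pairs of columns $x$ of $Z_r$ and $y$ of $Z_c$, we have $\sum_l|x'T_ly|\le\|T\|_\square$. ∎

### A.2. Proof of Lemma 2

We construct an $(M,11\gamma)$-refuter. Rescaling $\gamma$ then changes only $C$.

First replace each of the first two indices of every clause by one of $\lceil2\gamma^{-3}\rceil$ copies, chosen at random. A uniform formula remains uniform. Merging copies does not increase the cut norm, so it suffices to treat the new formula. From now on $n_1,n_2$ denote the enlarged sizes. Set
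$$k=\lfloor\gamma\min\{n_1,n_2,M/n_3\}\rfloor,\qquad d=\frac{Mk}{n_1n_2}.$$
The hypothesis on $M$ gives $k\ge\gamma^{-2}$ and
$$d\ge\frac\gamma2\min\Big\{\frac M{n_2},\frac M{n_1},\frac{M^2}{n_1n_2n_3}\Big\}\ge C'\gamma^{-4}\log n,$$
where $C'$ grows with $C$.

Split the clauses with each third index, in order of appearance, into groups of size $k$. Discard the incomplete groups, which contain at most $kn_3\le\gamma M$ clauses. Also discard each clause that shares its first or second index with another clause in its group. For a uniform formula, this removes at most $Mk(1/n_1+1/n_2)\le2\gamma M$ clauses in expectation. With probability at least $3/4$, at most $9\gamma M$ clauses are discarded in total.

Write the remaining clauses of a group $g$ as $\sigma_e\mathbf 1_{(i_e,j_e,l)}$. Define a symmetric matrix $X_g$, indexed by $[n_1]\times[n_2]$, by
$$X_g\big((i_e,j_f),(i_f,j_e)\big)=\sigma_e\sigma_f\qquad(e\ne f\text{ in }g),$$
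with all other entries zero. Each row has at most one nonzero entry. Hence $X_g^2$ is a diagonal zero-one matrix with trace at most $k^2$. Put
$$\Gamma=dI+\sum_gX_g^2,\qquad\lambda=\Big\|\sum_g\Gamma^{-1/2}X_g\Gamma^{-1/2}\Big\|,$$
where $\|\cdot\|$ is the spectral norm. There are at most $M/k$ groups, so $\operatorname{tr}\Gamma\le2Mk$. The refuter accepts if at most $9\gamma M$ clauses were discarded and $\lambda\le\gamma^2$.

For sign vectors $x,y$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_g\Big|\sum_{e\in g}\sigma_ex_{i_e}y_{j_e}\Big|\Big)^2\le\frac Mk\Big(M+\sum_g(x\otimes y)'X_g(x\otimes y)\Big)\le\frac Mk\big(M+\lambda\operatorname{tr}\Gamma\big).$$
On acceptance this is at most $3\gamma^2M^2$. The whole formula then has cut norm at most $11\gamma M$.

For a uniform formula, condition on the positions. The matrices $\Gamma^{-1/2}X_g\Gamma^{-1/2}$ are then independent and centered. Their norms are at most $1/d$, and their squares sum to at most $I/d$.

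The matrix Bernstein inequality (Tropp, 2012) concerns independent centered symmetric matrices of dimension $D$, with norms at most $a$ and total variance at most $v$. It bounds the probability that their sum has norm at least $t$ by $2D\exp(-t^2/(2v+2at/3))$. Therefore
$$\mathbb P(\lambda>\gamma^2)\le2n_1n_2\,e^{-3\gamma^4d/8}\le1/4.$$
A uniform formula is accepted with probability at least $1/2$. ∎

### A.3. Proof of Lemma 3

(a) Entrywise, $|Q(\mathcal F,e)|\le\sum_{k=1}^b\mathbb E|\psi(Y_k)|=b\nu$.

If $Y_0$ were a uniform clause, the exchange step would be symmetric in $Y_0,\dots,Y_b$, and $k^*$ would be uniform. When $e$ has law $\nu$, the clause $Y_0$ is a uniform clause conditioned to have positive sign. Hence $\langle\nu,p(\mathcal F,\cdot)\rangle\le2/(b+1)$. This argument applies to every coordinatewise surjection $\psi$ and its image law $\nu$.

(b) The formula $\mathcal F^{(0)}$ extends $\mathcal F$ by uniform clauses, so $\mathbb E\Phi(\mathcal F^{(0)})=\Phi(\mathcal F)$. Each estimate has mean absolute error at most $1/(16M)$. Choosing the largest estimate loses at most twice the largest error. Hence, for every $e$,
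$$\mathbb E\,\Phi(\mathcal F^{(k^*)})\ge\Phi(\mathcal F)-\frac{b+1}{8M}.$$
Since $\Phi(\mathcal F_0)\ge1/2$ and $s(b+1)\le2M$, we obtain $\mathbb E\Phi(\mathcal F_s)\ge1/4$.

(c) Let $T$ be the sum of the final formula. Let $T_0$ be the sum of the $sb$ uniform clauses offered in the exchange steps and the $M-sb$ completing clauses. Write $Y_{t,k}$ and $k_t$ for the clauses and the chosen index at step $t$. Then $T=T_0+\sum_t(Y_{t,0}-Y_{t,k_t})$. Applying $\psi$ gives
$$\sum_t\mathbf 1_{e_t}=\psi(T)-\psi(T_0)+\sum_{t:k_t=0}\mathbf 1_{e_t}+\sum_{t:k_t\ne0}\psi(Y_{t,k_t}).$$
The following bounds in cut norm hold w.o.p.

- The left side is within $4\sqrt{sN}$ of $s\pi_A$, by (4).
- If the pass is accepted, then $\|\psi(T)\|_\square\le\gamma M$, by Definition 3.
- We have $\|\psi(T_0)\|_\square\le4\sqrt{MN}$, by (4).
- The sum over refused edges has norm at most $R$.
- The last sum is within $4\sqrt{sN}$ of $sP$, by (4). Indeed, given the past and $e_t$, the contribution of step $t$ has mean $Q(\mathcal F_{t-1},e_t)$.

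Divide by $s\ge M/(2b)$ and use (3):
$$\|\pi_A-P\|_\square\le R/s+2b\gamma+24b\sqrt{N/M}\le R/s+3\delta.\qquad∎$$

### A.4. Proof of Lemma 4

Put $\xi=\delta/(2K_r+2K_c)$. Let $X$ be the $n_r\times n_cL$ matrix with entries $P(i,j,l)/\sqrt{\nu(i,j,l)}$. Its Frobenius norm is at most $b$. Let $u_1,\dots,u_d$ be the leading eigenvectors of $XX'$, where $d=\min\{n_r,\lceil b^2/\xi^2\rceil\}$. The remaining singular values of $X$ are at most $\xi$.

For $x\in[-1,1]^{n_r}$, set $\tilde x_i=\sqrt{\nu_1(i)}\,x_i$, so that $\|\tilde x\|_2\le1$. By Cauchy–Schwarz,
$$\sum_{j,l}\Big|\sum_ix_iP(i,j,l)\Big|\le\|X'\tilde x\|_2\le b\Big(\sum_{t\le d}\langle u_t,\tilde x\rangle^2\Big)^{1/2}+\xi.\tag{6}$$

To a soft membership $Z_r$, attach the $dK_r$ numbers $\langle u_t,\tilde x\rangle$, where $x$ runs over its columns. They lie in $[-1,1]$ and are linear in $Z_r$. Cover $[-1,1]^{dK_r}$ by $e^{O(b^2\log b)}$ boxes of side $\xi/(b\sqrt d)$. For each box, use linear programming to find a soft membership whose numbers lie in that box, if one exists.

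If $Z_r$ and $\bar Z_r$ belong to the same box, then (6) is at most $2\xi$ for each column of $Z_r-\bar Z_r$. Applying a soft membership $Z_c$ cannot increase an $\ell_1$ norm. Hence $\|P[Z_r,Z_c]-P[\bar Z_r,Z_c]\|_1\le2K_r\xi$ for every $Z_c$. Repeat the construction for the columns and list all pairs. The total error is at most $2(K_r+K_c)\xi=\delta$. ∎

### A.5. Proof of Lemma 5

(a) The fallback bound $\log K$ is valid by (5).

To implement Step 2, choose $t\in[s]$ uniformly, rerun $\mathrm{Exchange}(\mathcal F_{t-1},e_t)$, and record $\psi(Y_{k^*})\mathbb 1\{k^*\ne0\}$. This array has mean $P$. By Hoeffding's inequality, an average of $O(N|V|^2/\delta^2)$ repetitions is w.o.p. within $\delta/|V|$ of $P$ in every entry. Clipping cannot increase the error.

By Lemma 3(c) and a union bound over the passes, w.o.p. $\|\pi_A-\hat P\|_\square\le R/s+4\delta$. Apply Lemma 4 to an optimal pair $(Z_r,Z_c)$. By Lemma 1(c), some listed pair satisfies
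$$\|\pi_A[Z_r,Z_c]-\pi_A[\bar Z_r,\bar Z_c]\|_1\le2K(R/s+4\delta)+\delta\le2K(R/s+5\delta).$$
Lemma 1(a) and (b) now give $U\ge\mathrm{OPT}(A)$.

(b) By Lemma 3(b), some pass is accepted w.o.p. Given the past, the probability of refusal at step $t$ is $\bar p_t$. Azuma's inequality gives $R\le\sum_t\bar p_t+\delta s$, except with probability $e^{-\delta^2s/2}\le e^{-N}$. So w.o.p. every pass has $R/s\le x+\delta$, which proves the claim.

(c) We may assume $2e<\delta b$, since otherwise the bound exceeds one. The degrees determine $\psi$ and $\nu$. Extend $e_1,\dots,e_s$ to a uniformly random ordering of all $m$ edges. Under the configuration model, this list is uniform among the lists with the prescribed degrees.

Compare this law with that of $m$ independent draws from $\nu$. If the row degrees are $d_i$, each admissible sequence of first coordinates has probability $\prod_id_i!/m!$ under the configuration model. By (2), its probability under independent draws is at least
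$$\prod_i\Big(\frac{d_i}{2m}\Big)^{d_i}\ge(2e)^{-m}\,\frac{\prod_id_i!}{m!},$$
where we used $d^d\ge d!$ and $m^m\le e^mm!$. The same holds for the other two coordinates. The configuration law therefore has density at most $(2e)^{3m}\le e^{6m}$ with respect to $\nu^{\otimes m}$.

Now run the pass, with the same $\psi$, on a list with law $\nu^{\otimes m}$. Given $\mathcal F_{t-1}$, the variables $p(\mathcal F_{t-1},e_u)$ for $u\ge t$ are independent and lie in $[0,1]$. Their means are at most $2/b$ by Lemma 3(a). There are at least $m/2$ of them, because $s\le m/2$. Chernoff's bound gives
$$\mathbb P(\bar p_t>\delta)\le\big(2e/(\delta b)\big)^{\delta m/2}.$$
Sum over the $s\le e^m$ steps and return to the configuration law. The probability, over both the network and the pass, that the pass is not $\delta$-calm is at most $e^{7m}(2e/(\delta b))^{\delta m/2}$. Markov's inequality over the network completes the proof. ∎

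### A.6. Proof of Theorem 1

We have $\gamma^{-8}=O((\log N)^{2/5})$. For large $N$, the choice $M=m_*$ therefore satisfies the hypothesis of Lemma 2 on $W$, as well as (3). Also $e^{O(b^2\log b)}=N^{o(1)}$, so CoER runs in polynomial time. It is a certifier by Lemma 5(a).

By Lemma 5(b) and (c), w.o.p. $U-\ell_A(\hat Z_r,\hat Z_c)\le\omega(14K\delta)=\varepsilon$ on all but a fraction
$$e^{8m}(2e/\delta)^{\delta m/2}(\log N)^{-\delta m/40}\le(\log N)^{-\delta m/50}$$
of the networks, for large $N$. Finally, the definition of $\omega$ gives $\delta\ge c'\varepsilon/\log(1/\varepsilon)$, with $c'>0$ depending only on $K$. ∎

### A.7. Proof of Theorem 2

Put $\tau=\delta/16$. For any coordinatewise surjection $\psi:W\to V$ with image law $\nu$, define
$$V_\psi=\{(i,j,l):\nu_1(i)\ge\tau\mu_1(i),\ \nu_2(j)\ge\tau\mu_2(j),\ \nu_3(l)\ge\tau\mu_3(l)\}.$$
For a formula $\mathcal F$ of length at most $M-b$, let $f_{\psi,\mathcal F}$ equal the refusal probability $p(\mathcal F,\cdot)$ on $V_\psi$ and zero elsewhere. This family of functions does not depend on $G$ or $A$. It has at most $N^{2N}(2|W|+1)^M\le e^{C\bar m}$ members, for an absolute constant $C$.

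On $V_\psi$ we have $\mu\le\tau^{-3}\nu$. By Lemma 3(a), every member $f$ satisfies $\langle\mu,f\rangle\le2/(b\tau^3)$.

Let $\lambda=(2\kappa+C+1)/\tau$. Since $0\le f\le1$ and $b\to\infty$, for large $N$ we have
$$\langle\mu,e^{\kappa\lambda f}\rangle\le1+e^{\kappa\lambda}\langle\mu,f\rangle\le2.$$
Assumption 1 and Markov's inequality give $\mathbb P(\langle G,f\rangle>\tau\bar m)\le e^{-(C+1)\bar m}$. With probability at least $1-e^{-\bar m}$, every member therefore has $\langle G,f\rangle\le\tau\bar m$.

Fix such a $G$, an admissible $A$, and the map $\psi$ built from $A$. By (2), the rows with $\nu_1(i)<\tau\mu_1(i)$ carry at most $2\tau|A|$ edges of $A$. The same holds for columns and layers. So at most $6\tau|A|$ edges lie outside $V_\psi$, and for every $\mathcal F$,
$$\langle A,p(\mathcal F,\cdot)\rangle\le6\tau|A|+\tau\bar m+\eta\bar m.$$
At least $|A|/2$ edges remain at each step, and $|A|\ge\bar m/2\ge M$. Hence $\bar p_t\le16\tau+4\eta=\delta+4\eta$ at every step of every pass. Lemma 5(a) and (b) give a valid bound $U$ with gap at most
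$$\omega(14K\delta+8K\eta)\le\varepsilon+\omega(8K\eta).\qquad∎$$

### A.8. Proof of Corollary 1

The hypothesis gives $\|A-\Omega\|_\square\le\eta\bar m$. Hence $\big||A|-\bar m\big|\le\eta\bar m$ and $\|\pi_A-\pi\|_\square\le2\eta$. By Lemma 1, $|\ell_A-\ell_\pi|\le\omega(2K\eta)$ for all memberships. With $Z_r,Z_c$ the true memberships, Theorem 2 gives
$$D:=\ell_\pi(Z_r,Z_c)-\ell_\pi(\hat Z_r,\hat Z_c)\le\varepsilon+3\,\omega(8K\eta).$$

Let $(I,J,\Lambda)$ have law $\pi$, and let $\mathsf I$ denote mutual information. The ratio $\pi/(\pi_1\otimes\pi_2\otimes\pi_3)$ depends on the nodes only through their true communities. Therefore
$$\ell_\pi(Z_r,Z_c)=\mathsf I(I;J,\Lambda)+\mathsf I(J;\Lambda).$$
Data processing gives $\ell_\pi(\hat Z_r,\hat Z_c)\le\mathsf I(\hat z_I;J,\Lambda)+\mathsf I(J;\Lambda)$.

Let $\Pi_k$ and $\hat\Pi_k$ be the laws of $(J,\Lambda)$ given $z_I=k$ and given $\hat z_I=k$, respectively. The chain rule and Pinsker's inequality yield
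$$D\ge\mathsf I(I;J,\Lambda\mid\hat z_I)=\mathbb E\,\mathrm{KL}(\Pi_{z_I}\|\hat\Pi_{\hat z_I})\ge2\,\mathbb E\,\mathrm{TV}(\Pi_{z_I},\hat\Pi_{\hat z_I})^2.$$
Choose $g(k)$ so that $\Pi_{g(k)}$ is nearest to $\hat\Pi_k$. Every other $\Pi_{k'}$ is at distance at least $\Delta_r/2$ from $\hat\Pi_k$. Thus $D\ge\Delta_r^2\,\mathrm{err}_r/2$. The argument for columns is symmetric. ∎

### A.9. Proof of Theorem 3

We use the gap hardness of Max-Cut (Håstad, 2001). There is a constant $\zeta\in(0,1)$ such that, given a multigraph with $E$ edges and a number $t$, it is NP-hard to distinguish maximum cut at least $t$ from maximum cut at most $t-\zeta E$. The reduction from 3-SAT has polynomial size. Under our hypothesis, there is therefore a constant $a>0$ such that no bounded-error algorithm solves this problem in time $O(\exp(E^a))$.

Take such a graph, without isolated vertices. Put $\beta=32\varepsilon/\zeta$, and choose $\varepsilon_0$ so that $\beta\le\zeta/50$.

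*Step 1: a small hard instance.* We define a probability array $\pi^0$. Its rows are the vertices and two anchors $r_+,r_-$. Its columns are the graph edges and two anchors $c_+,c_-$. It has two kinds of layers.

- For each sign $\sigma$, an anchor layer puts mass $(1-\beta)/2$ on $(r_\sigma,c_\sigma)$.
- For each graph edge $e=uv$ and each sign $\sigma$, there are two gadget layers. Their supports are $\{(u,c_\sigma),(r_\sigma,e)\}$ and $\{(v,c_\sigma),(r_{-\sigma},e)\}$. Each of these entries has mass $\beta/(8E)$.

We evaluate (5). If the two row anchors or the two column anchors share a label, then $\ell_{\pi^0}\le\log2+\mathsf h(\beta)$. Otherwise $\mathsf H(X)$ and $\mathsf H(Y)$ both lie in $[\log2-\beta^2,\log2]$, and the conditional entropy is at most $\beta\log2$. The optimum is thus of the second kind. We may name the labels so that $z(r_\sigma)=y(c_\sigma)=\sigma$.

A gadget layer has conditional entropy zero if its two entries have the same pair of labels, and $\log2$ otherwise. Among the four layers of $e=uv$, the number with entropy zero is
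$$\mathbb 1\{z_u=y_e\}+\mathbb 1\{z_v=-y_e\}.$$
Its maximum over $y_e$ is $1+\mathbb 1\{z_u\ne z_v\}$. Consequently
$$\mathrm{OPT}(\pi^0)=2\log2-\frac{\beta\log2}4\Big(3-\frac{\text{maxcut}}E\Big)-\vartheta,\qquad0\le\vartheta\le2\beta^2.$$
The two cases of the gap problem are separated by at least $\beta\zeta(\log2)/4-2\beta^2\ge\beta\zeta/8=4\varepsilon$.

*Step 2: many large hard instances.* Let $n=\lceil\exp(E^{a/2})\rceil$. Replace each anchor row, column and layer by $\lfloor n/4\rfloor$ copies. Replace each other index by $\lfloor n/(8E)\rfloor$ copies. Each side has at most $4E$ other indices, so the copies fit into $[n]$. Spread the mass evenly over the copies to obtain a law $\pi$ on $[n]^3$.

A labeling of the copies induces soft memberships for $\pi^0$. Splitting a layer into equal copies does not change (5). So $\mathrm{OPT}(\pi)=\mathrm{OPT}(\pi^0)$ by Lemma 1(a). Let $A$ consist of $m$ independent draws from $\pi$. By (4) and Lemma 1, w.o.p. $\mathrm{OPT}(A)=\mathrm{OPT}(\pi^0)+o(1)$.

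With respect to the uniform law, $\pi$ has density at most $5^3$ on anchor layers and at most $(9E)^3$ on gadget layers. With probability $1-o(1)$, at most $2\beta m$ draws fall in gadget layers. On that event, the list of draws has density at most
$$125^m(9E)^{6\beta m}\le(\log N)^{13\beta m/a}$$
for large $n$, since $E\le(\log n)^{2/a}$.

Set $C=448/(a\zeta)$, so that $C\varepsilon=14\beta/a$. Suppose that an algorithm as in the theorem exists. The law of independent uniform edges is a mixture of configuration models, so it gives the exceptional networks probability at most $(\log N)^{-14\beta m/a}$. Hence $A$ is exceptional with probability $o(1)$.

With probability at least $0.9-o(1)$, the likelihood of the algorithm's output then determines $\mathrm{OPT}(\pi^0)$ to within $\varepsilon+o(1)$. This decides the gap problem in time $\mathrm{poly}(n)=\exp(O(E^{a/2}))$, a contradiction. ∎

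### A.10. Proof of Theorem 4

(a) Define $\delta$ by $\omega(14K\delta)=\varepsilon$. Choose a constant $b$ with $e^8(2e/(\delta b))^{\delta/2}\le e^{-\kappa}$. Run CoER with the given refuter for $\gamma=\delta/b$ and $M=m$. Since $m/N\to\infty$, condition (3) holds for large $N$. Lemma 5 gives the claim.

(b) Identify the indices of $W$ with pairs consisting of an index of $V$ and a sign. For each clause $\sigma\mathbf 1_{(i,j,l)}$, draw independent signs $\sigma_1,\sigma_2$ and create the edge
$$\big((i,\sigma_1),\ (j,\sigma_2),\ (l,\sigma\sigma_1\sigma_2)\big).$$
Run the certifier on the resulting network $A$ with $\varepsilon=\gamma^2/20$. Accept if $U\le2\varepsilon$.

A uniform formula gives independent uniform edges. By (4) on $W$ and Lemma 1, $\mathrm{OPT}(A)=o(1)$ w.o.p. The acceptance probability is then at least $\frac23\cdot0.99-o(1)\ge\frac12$.

Now suppose that sign vectors $x,y,w$ give the formula a value above $\gamma m$. Label row $(i,\sigma_1)$ by $X=\sigma_1x_i$ and column $(j,\sigma_2)$ by $Y=\sigma_2y_j$. Give layer $(l,\sigma_3)$ the sign $S=\sigma_3w_l$. Under the resulting law $q$, we have $\mathbb E[XYS]>\gamma$.

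The signs $\sigma_1$ are independent, so w.o.p. $|\mathbb EX|\le\gamma/2$. Under $q_1\otimes q_2\otimes q_3$, the mean of $XYS$ is then at most $\gamma/2$. The two laws are thus at $\ell_1$ distance at least $\gamma/2$. Pinsker's inequality gives $\mathrm{OPT}(A)\ge\gamma^2/8>2\varepsilon$. Since $U\ge\mathrm{OPT}(A)$ w.o.p., the formula is accepted with probability $e^{-\Omega(N)}$. ∎

## References

- Barak, B., Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Coja-Oghlan, A., Cooper, C., Frieze, A. (2010). An efficient sparse regularity concept. *SIAM J. Discrete Math.* 23.
- Coja-Oghlan, A., Goerdt, A., Lanka, A. (2007). Strong refutation heuristics for random $k$-SAT. *Combin. Probab. Comput.* 16.
- Dhillon, I., Mallela, S., Modha, D. (2003). Information-theoretic co-clustering. *KDD*.
- d'Orsi, T., Trevisan, L. (2023). A Ihara-Bass formula for non-Boolean matrices and strong refutations of random CSPs. *CCC*. arXiv:2204.10881.
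- Etesami, O., Mahloujifar, S., Mahmoody, M. (2020). Computational concentration of measure: optimal bounds, reductions, and more. *SODA*.
- Frieze, A., Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.
- Haghtalab, N., Roughgarden, T., Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *FOCS*.
- Han, Q., Xu, K., Airoldi, E. (2015). Consistent estimation of dynamic and multi-layer block models. *ICML*.
- Håstad, J. (2001). Some optimal inapproximability results. *J. ACM* 48.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Hsieh, J.-T., Kothari, P., Mohanty, S. (2023). A simple and sharper proof of the hypergraph Moore bound. *SODA*.
- Karrer, B., Newman, M. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83.
- Kothari, P., Livni, R. (2018). Agnostic learning by refuting. *ITCS*. arXiv:1709.03871.
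- Lei, J., Chen, K., Lynch, B. (2020). Consistent community detection in multi-layer network data. *Biometrika* 107.
- Lei, J., Lin, K. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.* 118.
- Lei, J., Zhang, A., Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.* 52. arXiv:2311.07773.
- Paul, S., Chen, Y. (2020). Spectral and matrix factorization methods for consistent community detection in multi-layer networks. *Ann. Statist.* 48.
- Qing, H. (2024). Community detection in multi-layer bipartite networks. arXiv:2405.04711.
- Reingold, O., Trevisan, L., Tulsiani, M., Vadhan, S. (2008). Dense subsets of pseudorandom sets. *FOCS*.
- Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*.
- Shi, D., Zhang, H., Wang, T., Wang, J. (2026). A multilayer probit network model for community detection with dependent edges and layers. arXiv:2601.09161.
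- Su, W., Guo, X., Chang, X., Yang, Y. (2024). Spectral co-clustering in multi-layer directed networks. *Comput. Statist. Data Anal.* 198.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Välimaa, I., Leskelä, L. (2025). Consistent spectral clustering in sparse tensor block models. arXiv:2501.13820.
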